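# Sensitivity Analysis by Smoothing: Symmetric Cones and the Logit Limit of Traffic Equilibria

Claude

*Autonomous unpublished manuscript*

Where a Wardrop equilibrium has a gradient, it is the limit of the gradients of logit equilibria. This paper determines when a smooth model also delivers subgradients where differentiability fails. We consider variational inequalities with smooth, strongly monotone costs and an additive parameter in each cost component. A smooth monotone approximation of the equilibrium condition, chosen independently of the cost, is called consistent if gradients of smoothed upper-level objectives, taken along convergent parameters, accumulate only at Clarke subgradients of the true objectives. The main result is that a proper convex cone has a smoothing that is consistent for all costs if and only if the cone is symmetric, that is, homogeneous and self-dual. Linear costs, in general nonseparable, already force symmetry. Conversely, the logarithmic barrier is consistent for every nondegenerate affine symmetric-cone constraint. We also treat the logit model at a fixed parameter. For one origin, fixed demands, twice continuously differentiable costs, and positive equilibrium link costs, its Jacobian always converges to an element of the generalized Jacobian, which a finite sequence of affine traffic equilibrium problems computes. With two origins, the limit need not be a subgradient.

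*Key words:* traffic equilibrium; stochastic user equilibrium; sensitivity analysis; subgradient; symmetric cone; bilevel optimization

## Introduction

A planner who optimizes tolls needs to know how the equilibrium flows respond to them. The response has kinks, and optimal designs often lie on them. A common remedy is to replace the Wardrop model by a smooth one, such as a stochastic user equilibrium (SUE) or a barrier approximation, to differentiate that model, and to let the smoothing vanish.

Patriksson (2004, Theorem 12) related the logit gradient to the Wardrop gradient at parameters where the latter exists. At the remaining parameters he obtained subgradients from a separate formula, under regularity conditions. This raises the question of whether the logit model, or some better smooth model, delivers subgradients by itself. A model that does so guarantees that limits of stationary designs are stationary.

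We answer the question for every convex cone, and thereby for polyhedra. The answer is a geometric property with no evident connection to sensitivity analysis.

- A proper cone has a smoothing that yields subgradients for all smooth, strongly monotone costs if and only if it is symmetric (Theorem 3). Thus the orthant, the second-order cone, and the semidefinite cone have one. The exponential cone and the nonsimplicial polyhedral cones have none.
- On a symmetric cone with no half-line factor, the only rescaled Legendre regularizers that can work are the weighted logarithmic barriers (Theorem 9).
- If the parameter is held fixed, the logit model does better. With one origin, twice continuously differentiable costs, and positive equilibrium link costs, it always yields a subgradient (Theorem 11). This fails with two origins, and it fails with one origin if the parameter moves (§6).

Throughout, each cost component has its own parameter, and the smoothing may not depend on the cost function. The necessity proofs use linear costs that need not be separable, whereas the examples in §6 have separable costs.

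Section 1 sets up the model, and §2 reviews earlier work. Section 3 proves the characterization and §4 the uniqueness of the barrier. Section 5 treats traffic networks, §6 gives two examples, and §7 concludes.

## 1. The Equilibrium Conditions and Their Smoothings

Let $C\subseteq\mathbb R^m$ be nonempty, closed, and convex, with normal cone $N_C$ and Euclidean projection $\Pi$. A *cost* is a continuously differentiable, strongly monotone mapping $t:\mathbb R^m\to\mathbb R^m$. For $\rho\in\mathbb R^m$, the variational inequality

$$-(t(v)+\rho)\in N_C(v) \tag{1}$$

has a unique solution $v(\rho)$, which is Lipschitz continuous in $\rho$. We write $\nabla v$ for its Jacobian.

In the fixed demand traffic model, each origin-destination (OD) pair $q$ has a demand $d_q>0$ and a set $\mathcal R_q$ of simple routes with link incidence vectors $a_r$. With

$$C=V:=\sum_q d_q\operatorname{conv}\{a_r\mid r\in\mathcal R_q\},$$

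(1) states the Wardrop conditions under the link tolls $\rho$.

Condition (1) says that $(v,t(v)+\rho)$ belongs to

$$\Gamma:=\{(v,c)\mid -c\in N_C(v)\}=\{(\Pi x,\Pi x-x)\mid x\in\mathbb R^m\}.$$

This set describes the behaviour of the users and does not involve $t$. For a closed convex cone $T$, with dual cone $T^*=\{c\mid c^{\mathrm T}v\ge0,\ v\in T\}$, it is

$$\Gamma_T:=\{(v,c)\in T\times T^*\mid v^{\mathrm T}c=0\}.$$

**Definition 1 (Smoothing).** A smoothing of $C$ is a sequence of sets $\Gamma_k=\{(P_k(x),P_k(x)-x)\mid x\in\mathbb R^m\}$ such that each $P_k$ is continuously differentiable, $P_k\to\Pi$ pointwise, and

$$(v-\hat v)^{\mathrm T}(c-\hat c)\le0,\qquad (v,c),(\hat v,\hat c)\in\Gamma_k. \tag{2}$$

The smoothed equilibrium $v_k(\rho)$ is the solution of $(v,t(v)+\rho)\in\Gamma_k$.

Condition (2) is needed for $v_k$ to be well defined. If it failed, some symmetric positive definite $H$ would map $v-\hat v$ to $c-\hat c$, and the cost $Hv$ would give two solutions for one value of $\rho$.

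By (2), each $P_k$ is nonexpansive, so the convergence is locally uniform. By Minty's theorem, $\Gamma_k$ is, up to the sign of $c$, a maximal monotone graph. Hence $v_k(\rho)$ exists, is unique, and is Lipschitz continuous uniformly in $k$. It is continuously differentiable, because (2) makes the Jacobian of $x\mapsto P_k(x)-x-t(P_k(x))$ nonsingular. Evaluating this mapping at a fixed $x$ and using the uniform Lipschitz bound shows that $v_k(\rho_k)\to v(\rho)$ whenever $\rho_k\to\rho$.

There are two standard families of smoothings.

*Regularization.* Here $P_k$ is the proximal mapping of a smooth convex barrier, penalty, or entropy function that approximates the indicator function of $C$.

*Stochastic route choice.* An additive random utility model with smooth choice probabilities gives a loading $W_\theta$ from link costs to link flows, whose graph $\{(W_\theta(c),c)\}$ satisfies (2). The logit model (Fisk 1980) has

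$$W_\theta(c)=\sum_r h_ra_r,\qquad h_r=d_q\frac{\exp(-\theta a_r^{\mathrm T}c)}{\sum_{s\in\mathcal R_q}\exp(-\theta a_s^{\mathrm T}c)},\quad r\in\mathcal R_q .$$

We denote its equilibrium by $v^\theta(\rho)$. Since $c^{\mathrm T}W_\theta(c)\le\min_{v\in V}c^{\mathrm T}v+O(1/\theta)$ uniformly in $c$, any sequence $\theta\to\infty$ gives a smoothing, and strong monotonicity gives

$$|v^\theta(\rho)-v(\rho)|^2=O(1/\theta). \tag{3}$$

Below, $\partial$ is the subdifferential of Clarke (1983).

**Definition 2 (Consistency).** Let $(v^*,c^*)\in\Gamma$, let $t$ be a cost, and put $\rho^*=c^*-t(v^*)$. A smoothing is consistent at $(v^*,c^*)$ for $t$ if, for every $\beta\in\mathbb R^m$ and every sequence $\rho_k\to\rho^*$, all limit points of $\nabla v_k(\rho_k)^{\mathrm T}\beta$ lie in $\partial(\beta^{\mathrm T}v)(\rho^*)$.

By the chain rule, this means the following. For every continuously differentiable objective $\phi$, the gradients of $\phi(\rho,v_k(\rho))$ at $\rho_k$ accumulate only at subgradients of $\phi(\rho,v(\rho))$ at $\rho^*$. This is the property that bilevel algorithms use. It asks for less than membership of the limiting matrices in the generalized Jacobian of $v$.

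## 2. An Overview of Previous Work

### 2.1. Sensitivity of Traffic Equilibria

Gradients and directional derivatives of Wardrop equilibria were studied by Tobin and Friesz (1988), Qiu and Magnanti (1989), Patriksson (2004), and Josefsson and Patriksson (2007). Robinson (2006) identified errors in the proof of Patriksson's elastic demand theorem, which we do not use. Davis (1994) used the logit model to make network design differentiable, and Fosgerau et al. (2024) give sensitivity formulas for perturbed utility models.

### 2.2. Consistency of Smoothing Methods

The notion of gradient consistency is standard; see Chen (2012). For equilibrium constraints, the results that we know of give sufficient conditions for particular methods.

Facchinei et al. (1999) and Xu et al. (2024) assume linearly independent constraints. The latter place the limiting Jacobians in an outer estimate of the generalized Jacobian. Jiang et al. (2024) prove convergence of barrier gradients at strictly complementary points. Tian et al. (2026) do the same for a value function smoothing of network design.

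Hayashi et al. (2005) and Kong et al. (2008) prove Jacobian consistency of smoothed residuals for second-order and symmetric cones. That property concerns the Euclidean projection at a fixed argument, rather than the solution mapping for an arbitrary cost at moving arguments. Chua and Li (2013) construct barrier smoothings for general cones.

Mollifying $v(\cdot)$ itself always yields subgradients (Ermoliev et al. 1995). That construction depends on the cost and requires an integral of exact equilibria.

### 2.3. Symmetric Cones

A cone is *proper* if it is closed, convex, and pointed, and has interior points. It is *homogeneous* if its group $\operatorname{Aut}(K)$ of linear automorphisms is transitive on its interior. It is *symmetric* if it is also self-dual in some inner product. Our reference is Faraut and Korányi (1994).

Güler (1996) observed that the symmetric cones are the self-scaled cones of Nesterov and Todd (1997). Hauser and Güler (2002) classified their self-scaled barriers. Walsh (2020) showed that an open cone with an order-reversing bijection, whose inverse also reverses order, is symmetric. These are the closest relatives of Theorems 3 and 9. They start from an exact identity or order property of one mapping, whereas Theorem 3 starts from an asymptotic requirement on an arbitrary sequence of approximations.

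## 3. A Characterization of Consistent Smoothing

### 3.1. Main Results

**Theorem 3 (Characterization of Consistency).** *Let $C$ be a proper cone. The following statements are equivalent.*

(a) *$C$ is symmetric.*

(b) *Some smoothing of $C$ is consistent at every point of $\Gamma$ for every cost.*

(c) *Some smoothing of $C$ is consistent at $(0,0)$ for every cost $t(v)=Hv$ with $H$ symmetric and positive definite.*

Clearly (b) implies (c). That (a) implies (b) is a special case of Theorem 8 below. That (c) implies (a) follows from the next theorem, which is local.

For a closed convex cone $T$, let $E$ be the orthogonal complement of $T\cap(-T)$ in $\operatorname{span}T$. We call $K=T\cap E$, which is a proper cone in $E$, the *pointed part* of $T$.

**Theorem 4 (Necessity of Symmetry).** *Suppose that $\Gamma$ agrees near $(v^*,c^*)$ with $(v^*,c^*)+\Gamma_T$, where $T$ is a closed convex cone whose pointed part is not symmetric. For every smoothing there are a symmetric positive definite $H$, a linear objective $\phi(\rho,v)$, and parameters $\rho_k\to\rho^*=c^*-Hv^*$ with the following property. For the cost $t(v)=Hv$, the gradients of $\phi(\rho,v_k(\rho))$ at $\rho_k$ tend to zero along a subsequence, but zero is not a subgradient of $\phi(\rho,v(\rho))$ at $\rho^*$.*

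The proof shows that consistency would force certain limiting Jacobians to map $K^*$ exactly onto $K$. Minimizing linear functions over $\Gamma_k$ then produces enough such mappings to make $K$ symmetric.

### 3.2. Critical Pairs

Fix a closed convex cone $T$. For a symmetric positive definite $H$, let $\Pi_H$ be the projection onto $T$ in the inner product $\langle\xi,\eta\rangle=\xi^{\mathrm T}H\eta$. With $t(v)=Hv$ and $x=-H^{-1}\rho$, the equilibrium on $T$ is $v=\Pi_Hx$, and its cost is $c=H(\Pi_Hx-x)$. The objective $w^{\mathrm T}v+z^{\mathrm T}c$ therefore equals

$$f(x)=w^{\mathrm T}\Pi_Hx-\langle z,x-\Pi_Hx\rangle. \tag{4}$$

We call $(w,z)$ a *critical pair* if $0\in\partial f(0)$ for every such $H$.

At almost every $x$, the mapping $\Pi_H$ has a Jacobian $J$ that is self-adjoint for $\langle\cdot,\cdot\rangle$ and has its eigenvalues in $[0,1]$. The set $\partial f(0)$ is the convex hull of the limits of gradients at such points.

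**Lemma 5 (Properties of Critical Pairs).** *Let $(w,z)$ be critical.*

(a) *$z\in\operatorname{span}T$, $w\in\operatorname{span}T^*$, and $w^{\mathrm T}z\ge0$.*

(b) *If $z\in\operatorname{ri}T$, then $w\in T^*$.*

(c) *If $w\in\operatorname{ri}T^*$, then $z\in T$.*

**Proof.** (a) Take $H=I$. Then $z=\bar J(w+z)$ and $w=(I-\bar J)(w+z)$ for a convex combination $\bar J$ of limits of Jacobians. The range of $\bar J$ lies in $\operatorname{span}T$, and that of $I-\bar J$ lies in $\operatorname{span}T^*$. Also, $\bar J$ is symmetric with eigenvalues in $[0,1]$, so $\bar J(I-\bar J)$ is positive semidefinite.

(b) Suppose that $w\notin T^*$, and choose $a\in\operatorname{ri}T$ with $w^{\mathrm T}a<0$. By (a), $d:=a-z\ne0$. We construct a cost for which $f$ decreases uniformly in the direction $a$. The matrices used leave $\operatorname{span}T$ invariant, so $f$ depends only on the component of $x$ in that subspace. We may therefore assume that $T$ has interior points.

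Choose $r>0$ so that the Euclidean balls of radius $r$ about $a$ and $z$ lie in $T$. Put

$$\varepsilon=\min\{1,r/|d|\},\qquad H=I-(1-\varepsilon^2)\frac{dd^{\mathrm T}}{|d|^2},$$

and let $\langle\cdot,\cdot\rangle$ refer to this $H$. For $\lambda>0$, the matrix $\lambda H$ has the same projection. The derivative of its function (4) in the direction $a$ is

$$w^{\mathrm T}Ja-\lambda\langle z,(I-J)a\rangle. \tag{5}$$

If $x\in T$, then $Ja=a$, and (5) equals $w^{\mathrm T}a<0$.

If $x\notin T$, let $y$ be the positive multiple of $x-\Pi_Hx$ with $\langle y,y\rangle=1$. The projection is locally constant along $y$, so $Jy=0$. Hence $I-J=\langle y,\cdot\rangle y+R$, where $R$ is self-adjoint and

$$0\le\langle\xi,R\xi\rangle\le\langle\xi,\xi\rangle-\langle y,\xi\rangle^2 .$$

The vector $s=-Hy$ lies in $T^*$, so $\langle y,z\rangle\langle y,a\rangle=(s^{\mathrm T}z)(s^{\mathrm T}a)\ge r^2|s|^2$.

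Let $s_d$ be the coordinate of $s$ along $d/|d|$, and let $s_\perp$ be its component orthogonal to $d$. The normalization of $y$ reads $|s_\perp|^2+s_d^2/\varepsilon^2=1$. Thus $|s|\ge\varepsilon$, and

$$\langle d,Rd\rangle\le|d|^2(\varepsilon^2-s_d^2)=\varepsilon^2|d|^2|s_\perp|^2\le r^2|s|^2 .$$

Since $4\langle z,Ra\rangle=\langle a+z,R(a+z)\rangle-\langle d,Rd\rangle$, we obtain

$$\langle z,(I-J)a\rangle\ge\tfrac34r^2|s|^2\ge\tfrac34r^2\varepsilon^2 .$$

The term $w^{\mathrm T}Ja$ is bounded independently of $x$ and $\lambda$. For large $\lambda$, (5) is therefore below a negative constant almost everywhere. Then $0\notin\partial f(0)$, a contradiction.

(c) The equation $c=Hv+\rho$ can be written as $v=H^{-1}c-H^{-1}\rho$. Exchanging $v$ and $c$ thus shows that $(z,w)$ is critical for $T^*$. Apply (b). □

**Lemma 6 (Subspaces of Critical Pairs).** *Let $K\subset E$ be the pointed part of $T$, and let $K^*$ be its dual in $E$. Let $N$ be an $m$-dimensional subspace of critical pairs containing a pair $(w_0,z_0)\in\operatorname{int}K^*\times\operatorname{int}K$. Then the projection of $N$ onto $E\times E$ is the graph of a linear mapping $M$ with*

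$$MK^*=K,\qquad Mw_0=z_0,\qquad \xi^{\mathrm T}M\xi\ge0\quad(\xi\in E). \tag{6}$$

**Proof.** Call the projection $N'$. By Lemma 5(a), the kernel of the projection on $N$ lies in $(\operatorname{span}T)^\perp\times(T\cap-T)$, which has dimension $m-\dim E$. Hence $\dim N'\ge\dim E$.

By Lemma 5, every $(w,z)\in N'$ satisfies $w^{\mathrm T}z\ge0$ and

$$z\in\operatorname{int}K\Rightarrow w\in K^*,\qquad w\in\operatorname{int}K^*\Rightarrow z\in K .$$

If $(w,0)\in N'$, the line $w_0+\mathbb Rw$ therefore lies in $K^*$, so $w=0$. Likewise, $(0,z)\in N'$ forces $z=0$. Thus $N'$ is the graph of an invertible $M$. The two implications give $M^{-1}K\subseteq K^*$ and $MK^*\subseteq K$. □

### 3.3. Necessity

We use the following facts about a proper cone $K$ (Faraut and Korányi 1994, Chapter I). Stabilizers of interior points in $\operatorname{Aut}(K)$ are compact. The mapping

$$x\mapsto x^\star=-\nabla\log\int_{K^*}e^{-x^{\mathrm T}y}\,dy$$

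sends $\operatorname{int}K$ into $\operatorname{int}K^*$, has a symmetric negative definite Jacobian, and satisfies $(gx)^\star=g^{-\mathrm T}x^\star$ for $g\in\operatorname{Aut}(K)$.

We also use a theorem of Vinberg (1965; see also Benoist 2008): *a homogeneous proper cone whose automorphism group is unimodular is symmetric.*

**Lemma 7 (A Criterion for Symmetry).** *Let $K$ be a proper cone. If for every $(w_0,z_0)\in\operatorname{int}K^*\times\operatorname{int}K$ some linear $M$ satisfies (6), then $K$ is symmetric.*

**Proof.** If $M_1w_0=z_1$ and $M_2w_0=z_2$, then $M_2M_1^{-1}$ is an automorphism of $K$ taking $z_1$ to $z_2$. So $K$ is homogeneous.

Fix $e\in\operatorname{int}K$ and take $M$ with $Me^\star=e$. The modular function $\Delta$ of $\operatorname{Aut}(K)$ equals one on compact subgroups. Hence $\delta(ge):=\Delta(g)$ defines a smooth function on $\operatorname{int}K$.

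The group automorphism $\alpha(g)=Mg^{-\mathrm T}M^{-1}$ preserves $\Delta$, and $M(ge)^\star=\alpha(g)e$. Therefore $\delta(Mx^\star)=\delta(x)$ on $\operatorname{int}K$.

Differentiate this identity at $e$. Let $p=\nabla\delta(e)$, and let $-B$ be the Jacobian of $x\mapsto x^\star$ at $e$. We get $-BM^{\mathrm T}p=p$, and so

$$0\le p^{\mathrm T}M^{\mathrm T}p=-p^{\mathrm T}B^{-1}p .$$

Thus $p=0$, and the homomorphism $\Delta$ is locally constant. Since $\operatorname{int}K$ is connected, $\delta\equiv1$, and the group is unimodular. Vinberg's theorem applies. □

**Proof of Theorem 4.** Measure $v$ and $c$ from $v^*$ and $c^*$, so that $\Gamma$ agrees with $\Gamma_T$ near the origin. Call $(w,z)$ a *limit normal* if, along a subsequence, it is the limit of normal vectors to the manifolds $\Gamma_k$ at points $(v^k,c^k)\to(0,0)$.

Given a limit normal and any $H$, put $\rho_k=c^k-Hv^k$ and $\phi(\rho,v)=w^{\mathrm T}v+z^{\mathrm T}(Hv+\rho)$. The mapping $\rho\mapsto(v_k(\rho),Hv_k(\rho)+\rho)$ parameterizes $\Gamma_k$ with uniformly bounded derivative. Hence the gradient of $\phi(\rho,v_k(\rho))$ at $\rho_k$ tends to zero along the subsequence. So if the conclusion of the theorem fails, every limit normal is critical. We show that $K$ is then symmetric.

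Let $(w_0,z_0)\in\operatorname{int}K^*\times\operatorname{int}K$. On $\Gamma_T$, the function

$$w_0^{\mathrm T}v+z_0^{\mathrm T}c+|v|^2+|c|^2$$

has the origin as its only minimizer. By locally uniform convergence, it has local minimizers $(v^k,c^k)\to(0,0)$ on $\Gamma_k$ for large $k$. The vector $(w_0+2v^k,z_0+2c^k)$ is normal to $\Gamma_k$ there.

Along a subsequence, the normal spaces at these points converge to an $m$-dimensional space of limit normals containing $(w_0,z_0)$. Lemma 6 gives a mapping satisfying (6). By Lemma 7, $K$ is symmetric, contrary to the hypothesis. □

If the $P_k$ have symmetric Jacobians, as in both families of §1, then $M$ is symmetric and positive definite. Self-duality is then immediate, and Vinberg's theorem is not needed.

### 3.4. Sufficiency

We recall more facts from Faraut and Korányi (1994, Chapters II–IV). A symmetric cone $K$ is the cone of squares in a Euclidean Jordan algebra $\mathcal J$, and it is self-dual in the trace inner product. Each $u\in\mathcal J$ can be written as $\sum_iu_ie_i$ in a Jordan frame $(e_i)$. The frame splits $\mathcal J$ into orthogonal Peirce spaces $\mathcal J_{ij}=\mathcal J_{ji}$. The frames of a simple algebra form one orbit of its compact automorphism group.

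For $u\in\operatorname{int}K$, we have $\nabla\log\det u=u^{-1}$, and the derivative of inversion is $-Q(u)^{-1}$. Here $Q(u)\in\operatorname{Aut}(K)$ multiplies $\mathcal J_{ij}$ by $u_iu_j$. The multiplication operators $L(x)$ belong to the Lie algebra $\mathfrak g$ of $\operatorname{Aut}(K)$.

Let $\mathcal A\subseteq\mathbb R^m$ be an affine subspace with direction space $U$. Let $G(v)=Av+b$ map $\mathbb R^m$ into $\mathcal J$, with $G(\mathcal A)$ meeting $\operatorname{int}K$, and put

$$C=\{v\in\mathcal A\mid G(v)\in K\}.$$

The constraint is *nondegenerate* at $v^*\in C$ if

$$AU+\operatorname{lin}T_K(G(v^*))=\mathcal J, \tag{7}$$

where $\operatorname{lin}T_K$ is the lineality space of the tangent cone. For the orthant, (7) is linear independence of the active constraints. For $C=K$, it always holds.

The barrier $-\mu_k\log\det G(v)$, with $\mu_k\downarrow0$, defines the smoothing

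$$\Gamma_k=\{(v,c)\mid v\in\mathcal A,\ u=G(v)\in\operatorname{int}K,\ s=\mu_ku^{-1},\ c-A^{\mathrm T}s\in U^\perp\}. \tag{8}$$

**Theorem 8 (Consistency of the Logarithmic Barrier).** *The smoothing (8) is consistent for every cost at every $(v^*,c^*)\in\Gamma$ at which (7) holds.*

**Proof.** *Step 1: Reduction to secants.* Call $(v',c')$ a *secant direction* if it is a limit of quotients $(p-\hat p)/\tau$, where $p,\hat p\in\Gamma$ tend to $(v^*,c^*)$ and $\tau\downarrow0$. The secant directions form a closed set.

Let $H=\nabla t(v^*)$. For a secant direction, the definition of Clarke's directional derivative gives

$$\beta^{\mathrm T}v'\le(\beta^{\mathrm T}v)^\circ(\rho^*;c'-Hv').$$

If $\nabla v_k(\rho_k)\to J$ along a subsequence, then for every $\rho'$ the pair $(J\rho',HJ\rho'+\rho')$ is a limit of tangent vectors to $\Gamma_k$. If all such limits are secant directions, then $\beta^{\mathrm T}J\rho'\le(\beta^{\mathrm T}v)^\circ(\rho^*;\rho')$ for all $\rho'$. This says that $J^{\mathrm T}\beta\in\partial(\beta^{\mathrm T}v)(\rho^*)$.

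*Step 2: Limits of tangent vectors.* Let $(v'_k,c'_k)\to(v',c')$ be tangent to $\Gamma_k$ at points tending to $(v^*,c^*)$, with associated $u^k$ and $s^k$ as in (8). Put $u'_k=Av'_k$ and $s'_k=-\mu_kQ(u^k)^{-1}u'_k$, so that $c'_k-A^{\mathrm T}s'_k\in U^\perp$.

Along a subsequence, algebra automorphisms tending to the identity bring all $u^k$ to diagonal form in one frame $(e_i)$. We apply them to $u^k,s^k,u'_k,s'_k$, which changes none of the limits below. In Peirce components, for every ordered pair $(i,j)$,

$$u_i^ks_i^k=\mu_k,\qquad u_i^k\,(s'_k)_{ij}+s_j^k\,(u'_k)_{ij}=0. \tag{9}$$

Put $u^*=G(v^*)$. The space $\operatorname{lin}T_K(u^*)$ is the sum of the $\mathcal J_{ij}$ with $u_i^*>0$. If $s^k$ were unbounded, a limit of $s^k/|s^k|$ would be orthogonal to this space by (9), and to $AU$ by (8). This contradicts (7). The same argument then bounds $s'_k$.

Pass to limits $s^*,u',s'$. They satisfy

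$$u_i^*s_i^*=0,\qquad u_i^*s'_{ij}+s_j^*u'_{ij}=0. \tag{10}$$

Let $I_0=\{i\mid u_i^*=s_i^*=0\}$. Let $\mathcal J_0$ be the subalgebra spanned by the $\mathcal J_{ij}$ with $i,j\in I_0$, and put $\Gamma_0=\Gamma_K\cap(\mathcal J_0\times\mathcal J_0)$. We claim that

$$(u',s')=(Xu^*,-X^{\mathrm T}s^*)+\omega,\qquad X\in\mathfrak g,\quad\omega\in\operatorname{cl}(\Gamma_0-\Gamma_0). \tag{11}$$

Consider first indices $i,j$ that are not both in $I_0$, ordered so that $(u_i^*,s_j^*)\ne(0,0)$. By (10), $(u'_{ij},s'_{ij})=(u_i^*x,-s_j^*x)$ for some $x\in\mathcal J_{ij}$. Put $X_{ij}=L(x)+2[L(x),L(e_i)]\in\mathfrak g$. By the Peirce multiplication rules, $X_{ij}$ maps $e_i$ to $x$ and annihilates the other frame elements. Its adjoint maps $e_j$ to $x$ and annihilates the others. The sum $X$ of these operators accounts for all components outside $\mathcal J_0$.

On $\mathcal J_0$, let $g=Q((u^k)^{1/2})$, which is a self-adjoint automorphism of $K\cap\mathcal J_0$. The $\mathcal J_0$-component of $(u'_k,s'_k)$ has the form $(g\xi,-\mu_kg^{-1}\xi)$. Splitting $\xi=\xi_+-\xi_-$ into its positive and negative parts, this component equals

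$$(g\xi_+,\mu_kg^{-1}\xi_-)-(g\xi_-,\mu_kg^{-1}\xi_+)\in\Gamma_0-\Gamma_0 .$$

Passing to the limit proves (11).

*Step 3: Construction of the secants.* Consider the equation

$$G(v)=e^Y(u^*+p_1)$$

in the unknowns $v\in\mathcal A$, $Y\in\mathfrak g$, $\eta\in U^\perp$, and $p=(p_1,p_2)\in\mathcal J_0\times\mathcal J_0$. The operators $X_{ij}$ show that $\mathfrak gu^*\supseteq\operatorname{lin}T_K(u^*)$. By (7), the derivative of the equation with respect to $(v,Y)$ is therefore onto at the solution $(v^*,0,c^*-A^{\mathrm T}s^*,0)$. Near this solution, the solutions form a smooth manifold with local coordinates $(y,p)$ centred there.

Define

$$\Psi(y,p)=\bigl(v,\ A^{\mathrm T}e^{-Y^{\mathrm T}}(s^*+p_2)+\eta\bigr).$$

If $p\in\Gamma_0$, then $(e^Y(u^*+p_1),e^{-Y^{\mathrm T}}(s^*+p_2))\in\Gamma_K$, and so $\Psi(y,p)\in\Gamma$. By (11), $(v',c')=\nabla\Psi(0,0)(y',\omega)$ for some $y'$.

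If $\omega=p-\hat p$ with $p,\hat p\in\Gamma_0$, this vector is the limit of

$$[\Psi(\tau y',\tau p)-\Psi(0,\tau\hat p)]/\tau,$$

so it is a secant direction. Closedness gives the same conclusion for every $\omega\in\operatorname{cl}(\Gamma_0-\Gamma_0)$. □

This completes the proof of Theorem 3. In dimension three, the only symmetric cones are the simplicial and the elliptic ones. Thus the exponential cone, and the three-dimensional $p$-norm cones with $p\ne2$, have no smoothing that is consistent for all costs.

## 4. Uniqueness of the Logarithmic Barrier

Let $F$ be a twice continuously differentiable function on $\operatorname{int}K$, with positive definite Hessian and with $|\nabla F|\to\infty$ at every boundary point. We call $F$ a *Legendre regularizer* and put $\Gamma_F=\{(u,-\nabla F(u))\}$.

For $\theta_k\to\infty$, the sets $\theta_k^{-1}\Gamma_F$ correspond to the regularizers $\theta_k^{-2}F(\theta_ku)$. Logarithmically homogeneous barrier methods have this form. So does entropic regularization, up to a vanishing shift of the cost.

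**Theorem 9 (Uniqueness).** *Let $K$ be a symmetric cone whose irreducible factors all have dimension greater than one, and let $F$ be a Legendre regularizer. Suppose that $\theta_k^{-1}\Gamma_F$ is a smoothing of $K$ with the property in Theorem 3(c). Then, up to an affine function,*

$$F(u)=-\sum_i\gamma_i\log\det u^{(i)},\qquad\gamma_i>0,$$

*where the $u^{(i)}$ are the components of $u$ in the irreducible factors.*

**Proof.** A linear change of variables lets us use the trace inner product, so that $K^*=K$. The normal vectors $(\nabla^2F(u)z,z)$ of $\Gamma_F$ are normal to $\theta_k^{-1}\Gamma_F$ at points tending to the origin. They are therefore critical.

Let $O$ be the set of $u$ for which $\nabla^2F(u)$ maps some interior point of $K$ into $\operatorname{int}K$. This set is open. It is nonempty by the minimization argument in the proof of Theorem 4. By Lemma 6, it equals $\{u\mid\nabla^2F(u)\in\operatorname{Aut}(K)\}$, which is closed in $\operatorname{int}K$. Hence $O=\operatorname{int}K$.

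Put $\psi(y)=-\nabla F(y^{-1})$. By Legendre duality, $\psi$ is a diffeomorphism of $\operatorname{int}K$ onto an open convex set $D$ with $D+K\subseteq D$. Its Jacobian $\nabla^2F(y^{-1})Q(y)^{-1}$ lies in $\operatorname{Aut}(K)$. Thus $\psi$ and its inverse preserve the order defined by $K$. We show that $\psi$ is affine by the classical argument with extreme rays (cf. Noll and Schäffer 1978).

An order interval is totally ordered exactly when the difference of its endpoints lies on an extreme ray. So, for an extreme vector $a$, the vectors $\psi(y+\lambda a)-\psi(y)$, $\lambda>0$, lie on one extreme ray $b(y)$. They are unbounded, because $\psi^{-1}$ preserves order.

Let $y\le\hat y$, and let $n\in K$ expose the ray $b(\hat y)$. Then

$$n^{\mathrm T}\psi(y+\lambda a)\le n^{\mathrm T}\psi(\hat y+\lambda a)=n^{\mathrm T}\psi(\hat y),\qquad\lambda>0,$$

which forces $b(y)=b(\hat y)$. Any two points have a common upper bound, so $b(y)$ does not depend on $y$.

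Let $e$ be the unit of $\mathcal J$ and put $g=\nabla\psi(e)$. We have shown that $g^{-1}\nabla\psi(y)$ maps every extreme ray to itself. Its eigenspaces then split $K$ into a direct sum, so it is a scalar on each irreducible factor. In coordinates adapted to the factors, the $j$th coordinate of $g^{-1}\psi$ thus depends only on $y_j$, and its derivative is that scalar. Each factor has at least two coordinates, so the scalar is constant. Hence $\psi$ is affine.

We now have $-\nabla F(u)=gu^{-1}+\text{const}$, and $gQ(u)^{-1}$ is symmetric for all $u$. So $g$ is symmetric positive definite and commutes with every $Q(u)$. Differentiating at $e$ shows that it commutes with every $L(x)$. Its eigenspaces are therefore ideals, and $g$ is a positive scalar $\gamma_i$ on each factor. □

In particular, the matrix entropy, which is the semidefinite analogue of the logit model, is not consistent for all costs on matrices of order two or more.

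## 5. Subgradients of Traffic Equilibria

### 5.1. Arbitrary Route Choice Models

For a polyhedron, $\Gamma$ agrees near each of its points with $(v^*,c^*)+\Gamma_T$, where $T=T_C(v^*)\cap(c^*)^\perp$ is the critical cone (Dontchev and Rockafellar 2009, Lemma 2E.4).

**Corollary 10 (The Polyhedral Case).** *If the pointed part of the critical cone at $(v^*,c^*)$ is not simplicial, then no smoothing of $V$ is consistent there for all linear costs with symmetric positive definite matrices. A smoothing that is consistent everywhere for all costs exists if and only if $V$ is a simple polytope.*

**Proof.** Automorphisms of a proper polyhedral cone that are close to the identity fix every extreme ray. They are thus scalar on each irreducible factor. Homogeneity then requires all factors to be half-lines, so a symmetric polyhedral cone is simplicial. Theorem 4 gives the first statement.

If $V$ is not simple, apply that statement at a nonsimple vertex with $c^*=0$. If $V$ is simple, its facet description satisfies (7) everywhere, and Theorem 8 applies. □

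### 5.2. The Logit Model at a Fixed Parameter

We now hold $\rho=\rho^*$ fixed, as Patriksson (2004, §4.2) does. For a set $A$ of links, let $S(A)$ be the space of signed circulations supported on $A$. Positive definite matrices need not be symmetric in this subsection.

Let $D$ be an acyclic network with one origin, in which every link lies on a route. Let $A$ be the support of a feasible flow. An *excursion* from $A$ is a nonempty path that has both ends at nodes of $A$, no interior node in $A$, and no link in $A$.

For each node $j$ of $A$, fix a path in $A$ from the origin to $j$, with incidence vector $\pi_j$. Put $\pi_j=0$ at the other nodes. An excursion $e$ from $i$ to $j$, with incidence vector $a_e$, defines the circulation $z_e=\pi_i+a_e-\pi_j$.

Given demands $d$, a vector $b$, and a positive definite $H$, the following recursion defines a set of links $A^\infty(D,d,b,H)$.

1. Compute the Wardrop flow $\bar v$ for the cost $b+Hv$, and let $A$ be its support. Delete the links that lie on no shortest route. If only $A$ remains, return $A$.
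2. Otherwise, form a network $D'$ from the remaining links outside $A$. Merge all their tails in $A$ into one origin, and all their heads in $A$ into one destination. This network is acyclic, and its routes are the excursions.
3. For a link $l=(i,j)$ of $D'$ with unit vector $\mathbf 1_l$, let $Z_l$ be the unique vector in $\pi_i+\mathbf 1_l-\pi_j+S(A)$ with $HZ_l\perp S(A)$. The matrix $Z$ with these columns has full column rank, so $H'=Z^{\mathrm T}HZ$ is positive definite. Return $A\cup A^\infty(D',1,0,H')$.

Each call has fewer links than the one before. The result is a union of shortest routes and contains $A$.

**Theorem 11 (The Logit Limit for One Origin).** *Consider a fixed demand network with one origin and a twice continuously differentiable cost $t$. Let $v^*=v(\rho^*)$ and $H=\nabla t(v^*)$, and assume that $c^*=t(v^*)+\rho^*$ is positive. Let $D$ be the union of the shortest routes, and put*

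$$S=S\bigl(A^\infty(D,d,c^*-Hv^*,H)\bigr),$$

*with the data restricted to $D$. Then $\nabla v^\theta(\rho^*)$ converges as $\theta\to\infty$. The limit maps $\rho'$ to the unique solution $v'$ of*

$$v'\in S,\qquad Hv'+\rho'\perp S. \tag{12}$$

*It is a limit of Jacobians of $v(\cdot)$, and so belongs to the generalized Jacobian at $\rho^*$.*

No complementarity condition is assumed. The limit problem (28) of Patriksson (2004) freezes every route without equilibrium flow. Theorem 11 shows that this is not the logit limit at a degenerate point, where the recursion always adds links. The reason is that $\theta h_r$ can tend to infinity while $h_r$ tends to zero. Similar hierarchies of least-norm problems occur in the analysis of logistic regression by Soudry et al. (2018).

We use three lemmas. The first two concern positive route weights $m_r$ on $D$ that satisfy, along a sequence $\theta\to\infty$,

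$$\sum_{r\in\mathcal R_q}m_r=\theta d_q+O(1),\qquad\log m_r=\lambda_q-a_r^{\mathrm T}y+O(1)\quad(r\in\mathcal R_q). \tag{13}$$

Here $\lambda_q$ and $y$ depend on $\theta$. We put $x=\sum_rm_ra_r$. In the logit model, $m_r=\theta h_r$.

**Lemma 12 (Weights of Excursions).** *Suppose that (13) holds and that $x/\theta$ tends to a flow $\bar v$ with support $A$. Let $n_e$ be the total weight of the routes containing the excursion $e$. Then $\zeta^{\mathrm T}y=O(1)$ for each $\zeta\in S(A)$, and*

$$\log n_e=\log\theta-z_e^{\mathrm T}y+O(1),\qquad x-\theta\bar v\in\sum_en_ez_e+S(A)+O(1).$$

**Proof.** Let $p_j$ be the least $y$-cost of a path from the origin to $j$. For $l=(i,j)$, put $\tilde y_l=y_l+p_i-p_j\ge0$. A cheapest route to each destination has weight of order $\theta$, so

$$\log m_r=\log\theta-a_r^{\mathrm T}\tilde y+O(1).$$

Each link of $A$ lies on a route with weight of order $\theta$. Hence $\tilde y=O(1)$ on $A$. Since $y$ and $\tilde y$ agree on circulations, the first claim follows, and $a_e^{\mathrm T}\tilde y=z_e^{\mathrm T}y+O(1)$.

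Every route containing $e$ has reduced cost at least $a_e^{\mathrm T}\tilde y$, and some such route uses only $e$ and links of $A$. This gives the estimate for $n_e$.

Finally, for a route $r$ to $q$, both $a_r-\pi_q-\sum_{e\subset r}z_e$ and $\bar v-\sum_qd_q\pi_q$ lie in $S(A)$. Summation over the routes gives the last claim. □

**Lemma 13 (A Zero-Infinity Law).** *Suppose that (13) holds with $y=\theta b+Hx$, where $H$ is positive definite. Then $x_l\to\infty$ for $l\in A^\infty(D,d,b,H)$, and $x_l\to0$ for all other links.*

**Proof.** We use induction on the number of links. By (13), every limit point of $m/\theta$ is a Wardrop route flow for the cost $b+Hv$. Hence $x/\theta\to\bar v$, and routes that are not shortest have exponentially small weight.

We can therefore delete links as in Step 1 without affecting (13). As there is one origin, all remaining routes are shortest. After changing $\lambda_q$, we may take $y=H(x-\theta\bar v)$. Clearly $x_l\to\infty$ on $A$, so we are done if only $A$ remains.

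Otherwise, let $x'=\sum_en_ea_e$, which is the restriction of $x$ to the links of $D'$. By Lemma 12,

$$x-\theta\bar v=Zx'+\zeta+O(1),\qquad\zeta\in S(A).$$

The component of $y$ in $S(A)$ is bounded, and $HZx'\perp S(A)$. Positive definiteness then gives $\zeta=O(1)$. Since $Za_e\in z_e+S(A)$, we obtain

$$\log n_e=\log\theta-a_e^{\mathrm T}H'x'+O(1).$$

The total weight $\theta'=\sum_en_e$ tends to infinity. Indeed, if it were bounded along a subsequence, then $x'$ would be bounded and each $n_e$ would be of order $\theta$. Thus the weights $n_e$ satisfy the hypothesis of the lemma for $(D',1,0,H')$, with $\theta'$ in place of $\theta$. The induction hypothesis completes the proof. □

The next lemma allows any number of origins.

**Lemma 14 (The Limiting Jacobian).** *Assume that $c^*>0$. Suppose that, for each origin $o$, $\theta$ times its logit equilibrium link flow tends to infinity on a set $A_o$ and to zero elsewhere. Then $\nabla v^\theta(\rho^*)$ converges to the solution operator of (12) with $S=\sum_oS(A_o)$.*

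**Proof.** Let $M_\theta=-\nabla W_\theta$ at the logit equilibrium. It is the sum over $q$ of $\theta d_q$ times the covariance matrix of $a_r$. If $r(q)$ is a route of largest weight in $\mathcal R_q$, then $\eta^{\mathrm T}M_\theta\eta$ lies between fixed positive multiples of

$$\sum_q\sum_{r\in\mathcal R_q}m_r\bigl(\eta^{\mathrm T}(a_r-a_{r(q)})\bigr)^2. \tag{14}$$

Routes that leave $A_o$ have $m_r\to0$. So $\eta^{\mathrm T}M_\theta\eta\to0$ for each $\eta\perp S$.

Put $v'_\theta=\nabla v^\theta(\rho^*)\rho'$ and $c'_\theta=\nabla t(v^\theta)v'_\theta+\rho'$. These vectors are bounded, and $v'_\theta=-M_\theta c'_\theta$. Hence $c_\theta'^{\mathrm T}M_\theta c'_\theta$ is bounded. Let $(v',c')$ be a limit point. The Cauchy–Schwarz inequality for $M_\theta$ gives $\eta^{\mathrm T}v'=0$ for $\eta\perp S$, that is, $v'\in S$.

Pass to a subsequence along which every $m_r$ converges in $[0,\infty]$, and call $r$ heavy if $m_r\to\infty$. By (14), $c'$ is orthogonal to the difference of any two heavy routes of one OD pair.

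The heavy routes from $o$ lie in its shortest route network for $c^*$, which is acyclic. Let $\sigma_j$ be the incidence vector of a cheapest path to $j$ in that network at the logit costs. We may assume that it is constant along the subsequence.

A link $l=(i,j)\in A_o$ lies on a heavy route. Replacing the part of that route before $i$ by $\sigma_i$, or the part before $j$ by $\sigma_j$, gives heavy routes. Their difference is $\sigma_i+\mathbf 1_l-\sigma_j$. So $c'$ is a difference of node potentials on $A_o$, and $c'\perp S(A_o)$.

Thus every limit point $v'$ solves (12), whose solution is unique. □

**Proof of Theorem 11.** The network $D$ is acyclic because $c^*>0$. Routes outside $D$ have exponentially small weight. By (3),

$$\theta\,(t(v^\theta)+\rho^*)=\theta(c^*-Hv^*)+H(\theta v^\theta)+O(1).$$

Lemmas 13 and 14 therefore give convergence to (12).

Let $\tilde v$ be a feasible flow with support $A^\infty$, and put $v^\varepsilon=(1-\varepsilon)v^*+\varepsilon\tilde v$. Let $c^\varepsilon$ equal $c^*$ on $A^\infty$ and $c^*+\varepsilon$ elsewhere. The shortest routes for $c^\varepsilon$ are exactly those in $A^\infty$. So $(v^\varepsilon,c^\varepsilon)\in\Gamma$, and its critical cone is the subspace $S$.

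Near this point, $\Gamma$ is a translate of $S\times S^\perp$. By the implicit function theorem, $v(\cdot)$ is differentiable at $\rho^\varepsilon=c^\varepsilon-t(v^\varepsilon)$. Its Jacobian is given by (12), with $\nabla t(v^\varepsilon)$ in place of $H$. Let $\varepsilon\downarrow0$. □

## 6. Two Illustrative Examples

Both examples have separable affine costs and $\rho^*=0$.

### 6.1. Two Origins and a Fixed Parameter

Take the nodes $1,\dots,5$, joined by the long path $1\to2\to3\to4$ and the short path $1\to5\to4$. Two origins, $o_1$ and $o_2$, each have a link to every one of these nodes. The demands from $o_1$ are $(1,3,3,5,3)$, and those from $o_2$ are all one. The costs are $t_l(v)=c_l^*+v_l-v_l^*$, with the data in Table 1.

**Table 1. Network Data**

| Links | $v^*_l$ | $c^*_l$ |
|---|---|---|
| $(o_1,j)$, $j=1,\dots,5$ | 3 | 4, 6, 8, 10, 7 |
| $(o_2,j)$, $j=1,\dots,5$ | 1 | 4, 6, 8, 10, 7 |
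| Long path | 1 | 2 |
| Short path | 1 | 3 |

All routes are shortest at $v^*$, so $v^*$ is the equilibrium. Its decomposition by origin is unique: $o_2$ uses only its direct links, and $o_1$ uses all ten links available to it.

Let $S_1$ be the circulation space of those ten links. For each path link, put $z_{ij}=\mathbf 1_{(o_2,i)}+\mathbf 1_{(i,j)}-\mathbf 1_{(o_2,j)}$. The critical cone is $T=S_1+\operatorname{cone}\{z_{ij}\}$.

Let $n_{ij}$ be $\theta$ times the logit flow from $o_2$ on $(i,j)$. Let $y$ be the orthogonal projection of $\sum n_{ij}z_{ij}$ onto $S_1^\perp$. Lemma 12, applied to each origin, gives $\theta(v^\theta-v^*)=y+O(1)$ and

$$\log n_{ij}=\log\theta-z_{ij}^{\mathrm T}y+O(1). \tag{15}$$

Define $\bar y\in S_1^\perp$ to equal $p_j$ on $(o_1,j)$, $p_j-p_i$ on $(i,j)$, and $\hat p_j$ on $(o_2,j)$, where

$$p=\tfrac1{38}(-16,-7,7,16,0),\qquad\hat p=\tfrac1{38}(41,12,-12,-41,0).$$

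Then $z_{ij}^{\mathrm T}\bar y$ equals $1$ on the long path and $3/2$ on the short path. Moreover,

$$\bar y-\tfrac1{38}(41z_{12}+53z_{23}+41z_{34})\in S_1 .$$

So $\bar y$ is the least-norm point of $\{y\in S_1^\perp\mid z_{ij}^{\mathrm T}y\ge1\text{ for all }(i,j)\}$, and its multipliers are unique.

Multiply (15) by $n_{ij}$ and sum. Together with $\sum n_{ij}\le\bar y^{\mathrm T}y$, this gives $\sum n_{ij}=O(\log\theta)$. By (15), every limit point of $(y,n)/\log\theta$ then satisfies the optimality conditions of the least-norm problem. Hence $n_{ij}\to\infty$ on the long path, while $n_{ij}=\theta^{-1/2+o(1)}\to0$ on the short path.

By Lemma 14, $\nabla v^\theta(0)\to-\Pi_S$, where $\Pi_S$ is the orthogonal projection onto $S=S_1+\operatorname{span}\{z_{12},z_{23},z_{34}\}$.

Near zero, the Wardrop flow is $v^*$ plus the projection of $-\rho$ onto $T$. Its Jacobians are the negatives of the projections onto the spans of the faces of $T$. The space $S$ is not such a span, since it contains $z_{15}+z_{54}$ but not $z_{15}$.

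For $\beta$ outside finitely many proper subspaces, $\Pi_S\beta$ therefore differs from the projection of $\beta$ onto the span of each face. All these points lie on the sphere with diameter $[0,\beta]$, so $\Pi_S\beta$ is not in the convex hull of the others. The limit of the logit gradients of $\beta^{\mathrm T}v$ is thus not a subgradient.

### 6.2. One Origin and a Moving Parameter

One unit of demand travels either on link 0, or on one of the parallel links 1 and 2 followed by one of the parallel links 3 and 4. Let $t_0=8v_0$, and $t_l=4+v_l$ for $l=1,\dots,4$. At the equilibrium $v^*=(1,0,0,0,0)$, all five routes cost 8.

The critical cone is a cone over a square, generated by $z_{ij}=\mathbf 1_i+\mathbf 1_j-\mathbf 1_0$ for $i\in\{1,2\}$ and $j\in\{3,4\}$. Consider the objective $w^{\mathrm T}v+z^{\mathrm T}c$ with

$$w=(0,-1,3,0,4),\qquad z=-z_{13}+3z_{14}+3z_{23}+7z_{24}=\sum_{i,j}(w^{\mathrm T}z_{ij})z_{ij}.$$

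Table 2 gives the derivative of (4) in the direction $z_{13}$ on each linear piece. All values are negative, so zero is not a subgradient.

**Table 2. Derivatives on the Linear Pieces**

| Face | $Jz_{13}$ | Derivative |
|---|---|---|
| Any face containing $z_{13}$ | $z_{13}$ | $-1$ |
| $\{0\}$ | $0$ | $-100$ |
| Ray of $z_{14}$ (likewise $z_{23}$) | $\frac9{10}z_{14}$ | $-1/10$ |
| Ray of $z_{24}$ | $\frac45z_{24}$ | $-8/5$ |
| Cone of $z_{14},z_{24}$ (likewise $z_{23},z_{24}$) | $\frac1{19}(18z_{14}-z_{24})$ | $-25/19$ |

Now choose costs $c_\theta\to c^*$ for which each two-link route costs $(\log\theta)/\theta$ more than link 0. They are the logit equilibrium costs for the tolls $\rho_\theta=c_\theta-t(W_\theta(c_\theta))$, which tend to zero.

Each two-link route carries the flow $1/(\theta+4)$, so $-\nabla W_\theta(c_\theta)\to\sum z_{ij}z_{ij}^{\mathrm T}$. The gradient $\nabla W_\theta(c_\theta)w+z$ of the objective with respect to $c$ therefore tends to zero, and so does its gradient with respect to $\rho$. The logit model is thus not consistent here, although Theorem 11 applies at the fixed parameter.

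## 7. Conclusions, Extensions, and Further Research

A smooth model of user behaviour on a proper cone can supply subgradients for all costs precisely when the cone is symmetric. In that case the logarithmic barrier suffices. Theorem 8 also covers traffic models with second-order cone or semidefinite side constraints, wherever the combined constraints are nondegenerate.

At a traffic equilibrium with a nonsimplicial critical cone, no smooth route choice model works for all costs. A sensitivity calculation must then use the cost function or the nonsmooth structure. For one origin and a fixed parameter, Theorem 11 shows that the logit model nevertheless finds a subgradient.

Three questions remain open. First, Lemma 5 uses nonseparable costs, and we have not characterized the networks that have a smoothing consistent for all separable costs. Second, Theorem 8 concerns scalar objectives, and we have not determined when the limiting matrices belong to the generalized Jacobian itself. Third, Theorem 4 requires $\Gamma$ to be locally conic, so a necessary condition for general curved feasible sets is still missing.
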